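\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}
\newtheorem{construction}{Construction}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\exc}{\mathsf{exc}}
\newcommand{\lsq}{\ell_{\mathsf{sq}}}
\newcommand{\sign}{\operatorname{sign}}
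\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inprod}[2]{\langle#1,#2\rangle}
\newcommand{\Par}[1]{\left(#1\right)}
\allowdisplaybreaks

\title{Optimal Loss-Oblivious Recalibration of an Online Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online recalibration algorithm turns a sequence of hint forecasts into calibrated forecasts whose loss is almost as small. Hu, Tian and Yang \cite{HTY26} showed that for one $L$-Lipschitz proper loss, given to the algorithm in advance, calibration error $\eps$ and excess loss $\eps^2$ are reached in $O(L^2\eps^{-3})$ rounds. We give one efficient algorithm that is told nothing about the loss, and reaches both targets for all $[0,1]$-valued $L$-Lipschitz proper losses at once in $O(\eps^{-3}\log L)$ rounds. It controls the stronger $\calK_2$-calibration error, without the $\log\frac1\eps$ factor in the $\calK_2$ bound of \cite{HTY26}. We prove that this horizon is optimal in both $\eps$ and $L$. More generally, calibration error $\alpha$ and excess loss $\beta\le\alpha^2$ take $\Theta(\frac{\log L}{\alpha\beta})$ rounds. For hints with $b$ bits of precision, the same algorithm handles all bounded proper losses, including discontinuous ones, in $O(\eps^{-3}(b+\log\frac1\eps))$ rounds.

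We then consider any fixed number $k\ge3$ of classes. The squared loss alone takes $\Theta(\eps^{-(k+1)})$ rounds. The family of all bounded $L$-Lipschitz proper losses takes $\Theta(L^{(k-2)/2}\eps^{-2(k-1)})$ rounds, up to a factor $\log^2\frac1\eps$ when $k=3$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A probabilistic forecast is usually read by many users, each with their own costs for the different kinds of mistakes. Calibration \cite{Daw82,FV98} lets these users take the forecast at face value, so it is natural to post-process a model that lacks it. Such post-processing should leave no user noticeably worse off. This paper determines how many rounds that requires in the adversarial online setting.

With $k\ge2$ classes, we put $d:=k-1$ and represent forecasts and labels by
\[
\calX:=\Big\{x\in\R^d_{\ge0}\;\Big|\;\sum_{i\in[d]}[x]_i\le1\Big\},\qquad \calY:=\{0,e_1,\dots,e_d\}.
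\]
Our main case is the binary one, where $\calX=[0,1]$ and $\calY=\{0,1\}$. Norms are Euclidean unless marked.

\begin{definition}[Calibration error]\label{def:cal}
Given $p_{[T]}\in\calX^T$ and $y_{[T]}\in\calY^T$, let $I_z:=\{t\mid p_t=z\}$. With sums over the predicted values $z$, define
\[
\calK_1:=\frac1T\sum_z\Big\lVert\sum_{t\in I_z}(y_t-z)\Big\rVert,\qquad
\calK_2:=\bigg(\frac1T\sum_z\frac1{|I_z|}\Big\lVert\sum_{t\in I_z}(y_t-z)\Big\rVert^2\bigg)^{1/2}.
\]
\end{definition}

The Cauchy--Schwarz inequality gives $\calK_1\le\calK_2$. We use the protocol of \cite{KE17,OKS24,HTY26}.

\begin{model}[Hinted sequential prediction]\label{model:hsp}
The horizon $T$ is known. On round $t\in[T]$, nature fixes a hint $q_t\in\calX$ and a label $y_t\in\calY$, which may depend on everything in earlier rounds. The learner is shown $q_t$, uses private randomness to output $p_t\in\calX$, and is then shown $y_t$.
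\end{model}

Write $y\sim x$ for the random label with mean $x\in\calX$. A loss $\ell:\calX\times\calY\to\R$ is \emph{proper} if $p=x$ minimizes $\E_{y\sim x}[\ell(p,y)]$ for every $x$. Every user who best-responds to the forecast experiences a proper loss. The cost of post-processing to that user is the \emph{excess loss}
\[
\exc_\ell:=\frac1T\sum_{t\in[T]}\big(\ell(p_t,y_t)-\ell(q_t,y_t)\big).
\]
Let $\calL_\infty$ be the family of proper losses with values in $[0,1]$. For $L\ge2$, let $\calL_L\subset\calL_\infty$ consist of those that are $L$-Lipschitz in the prediction. The squared loss $\lsq(p,y):=\frac12\norm{p-y}^2$ belongs to $\calL_2$.

\begin{definition}[Recalibration under a family]\label{def:recal}
An algorithm achieves \emph{$(\alpha,\beta)$-recalibration under $\calL$} if, against every strategy of nature,
\begin{equation}\label{eq:weak}
\E[\calK_1]\le\alpha\qquad\text{and}\qquad\E[\exc_\ell]\le\beta\ \text{ for all }\ell\in\calL.
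\end{equation}
It achieves \emph{strong} $(\alpha,\beta)$-recalibration if $\E[\calK_2]\le\alpha$ and $\E[\sup_{\ell\in\calL}\exc_\ell]\le\beta$.
\end{definition}

For binary labels and $\calL=\{\ell\}$, these are the recalibration and $\calK_2$-recalibration problems of \cite{HTY26}. The main theorem of that work solves the first with parameters $(\eps,\eps^2)$ in $O(L^2\eps^{-3})$ rounds, and shows that the squared loss needs $\Omega(\eps^{-3})$. Its algorithm evaluates $\ell$ on every round, so each loss leads to its own predictions.

\subsection{Our results}\label{ssec:results}

All of our upper bounds are for strong recalibration. All of our lower bounds apply already to \eqref{eq:weak}, and to sequences fixed before play.

\begin{theorem}[Informal, see Theorems~\ref{thm:main} and~\ref{thm:lb}]\label{thm:main_inf}
For binary labels, the optimal horizon for $(\eps,\eps^2)$-recalibration under $\calL_L$ is $\Theta(\eps^{-3}\log L)$. More generally, for $\beta\le\alpha^2$, the optimal horizon for $(\alpha,\beta)$-recalibration under $\calL_L$ is $\Theta(\frac{\log L}{\alpha\beta})$. The algorithm is efficient and does not take $L$ as input.
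\end{theorem}

Theorem~\ref{thm:main_inf} strengthens the upper bounds of \cite{HTY26} in three ways at once (Table~\ref{tab:binary}). One prediction sequence serves every loss in the family. The dependence on $L$ drops from polynomial to logarithmic. Finally, the $\calK_2$ guarantee loses no factor of $\log\frac1\eps$, which closes the gap between the $\calK_2$ upper and lower bounds of that work. The losses in \cite{HTY26} are not normalized to $[0,1]$; without the normalization our horizon is $O(L\eps^{-3})$, which still improves both of their bounds (Remark~\ref{rem:scale}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llc}
\toprule
\textbf{Work}&\textbf{Losses served by one run}&\textbf{Rate}\\
\midrule
Theorem 5, \cite{HTY26} ($\calK_1$)&one given loss&$O(L^2\eps^{-3})$\\
Theorem 9, \cite{HTY26} ($\calK_2$)&one given loss&$O(L^{3/2}\eps^{-3}\log\frac L\eps)$\\
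\cite{Oko26}&a given finite subset of $\calL_L$&$\widetilde O(L^{3/2}\eps^{-3})$\\
\cite{Oko26}&$\calL_\infty$, hints of finite range&$\widetilde O(\eps^{-4})$\\
\midrule
Theorems~\ref{thm:main} and~\ref{thm:lb}&$\calL_L$&$\Theta(\eps^{-3}\log L)$\\
Corollary~\ref{cor:bits}&$\calL_\infty$, $b$-bit hints&$O(\eps^{-3}(b+\log\frac1\eps))$\\
\bottomrule
\end{tabular}
\caption{Horizons for $(\eps,\eps^2)$-recalibration with binary labels. The work \cite{Oko26} bounds a contextual swap regret; we list the horizon at which its average regret is $\eps^2$.}
\label{tab:binary}
\end{table}

Letting $L\to\infty$ in the lower bound shows that no horizon suffices for $\calL_\infty$. The obstruction requires hints of unbounded precision. Call the hints \emph{$b$-bit} if they are multiples of $2^{-b}$.

\begin{theorem}[Informal, see Corollaries~\ref{cor:bits} and~\ref{cor:bits_lb}]
For binary labels and $b$-bit hints, $(\eps,\eps^2)$-recalibration under $\calL_\infty$ is achievable in $O(\eps^{-3}(b+\log\frac1\eps))$ rounds. This is optimal once $b$ exceeds a constant multiple of $\log\frac1\eps$.
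\end{theorem}

Thus for $b=O(\log T)$, a forecaster with calibration error $O(T^{-1/3})$ can cost every user with bounded payoffs only $O(T^{1/3}\log T)$ in total. This is well below the $\sqrt T$ scale of ordinary regret for such users. Section~\ref{sec:recal} also gives a high-probability bound and an application to calibeating.

With more classes, both the exponent of $\eps$ and the role of $L$ change.

\begin{theorem}[Informal, see Theorems~\ref{thm:multi},~\ref{thm:multi_lb} and~\ref{thm:sq_lb}]\label{thm:multi_inf}
Fix $k\ge3$. The optimal horizon for $(\eps,\eps^2)$-recalibration is $\Theta(\eps^{-(k+1)})$ under $\{\lsq\}$. Under $\calL_L$ it is
\[
\Theta\Par{L^{\frac{k-2}2}\eps^{-2(k-1)}}
\]
for $k\ge4$, and the same up to a factor $O(\log^2\frac1\eps)$ for $k=3$.
\end{theorem}

So a logarithmic dependence on $L$ is possible only with two classes. For constant $L$, serving all of $\calL_L$ is polynomially harder than serving the squared loss exactly when $k\ge4$.

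Some questions remain. We do not close the logarithmic gap at $k=3$. The multiclass algorithms come from a minimax argument and are not efficient, and their constants depend on $k$. We also prove no lower bound for $\beta>\alpha^2$, a regime that includes plain online calibration \cite{DDF25}.

\subsection{Technical overview}

\textbf{Stopping short of the mean.}
A binary proper loss is a mixture of threshold decisions \cite{Sch89,KLST23}. Moving the forecast up from $q$ to $p$ costs $v-y$ to each threshold $v$ in between. Suppose we knew the mean $\mu>q$ of the label. If we predict $\mu$, then thresholds just below $\mu$ see a nearly unbiased random walk, and lose about $\sqrt T$. We instead stop at about $\mu-\eta$, where $\eta\approx\eps$. Calibration can afford this bias, and every threshold that we cross now gains $\eta$ per round on average. Hence $\exp(\eta R_t(v))$ is a supermartingale for all $v$, where $R_t(v)$ is the cumulative cost to $v$. Integrating over $v$ bounds the cost to any mixture of density $O(L)$ by $O(\eta^{-1}\log L)$. A one-round minimax step removes the need to know $\mu$.

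\textbf{Adaptive binning.}
The forecasts must also be rounded to few values, and a fixed grid does not suffice. If many forecasts fall in one cell, the thresholds inside that cell pay for the rounding on each such round. We therefore split a bin after $\eta^{-2}$ uses. This leaves bins with small counts, which are the source of the logarithm in $\calK_2$ bounds. To control them, we let a new bin attract forecasts from a larger dyadic cell, which shrinks as the bin fills. A bin that ends with a small count then owns a long path in the dyadic tree. These paths are disjoint, so the logarithms sum to at most a constant times the size of the tree.

\textbf{More than two classes.}
Here the main term is a martingale indexed by gradients of convex functions. We show that bounded $L$-Lipschitz gradients have sup-norm metric entropy $O(L^{(d-1)/2}\delta^{-d})$ at scale $\delta$. Applying Bronshtein's theorem \cite{Bro76} directly would give $L^{d/2}\delta^{-d}$. We save the factor $\sqrt L$ by applying it in dimension $d-1$, to $O(1/\delta)$ partial Legendre transforms.

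\textbf{Lower bounds.}
We draw $y_t\sim q_t$ and choose the loss afterwards, so that it rewards the hint for its chance correlation with the noise. A calibrated learner that stays near the hint cannot reproduce this correlation. With binary labels, bisection lets one loss reward $\log L$ successive fluctuations in each small interval. With more classes, we pack many perturbations into a slab of thickness about $1/L$.

\subsection{Related work}

\textbf{Recalibration and calibeating.}
Online recalibration originates in \cite{KE17}, and its rates were improved by \cite{OKS24} and \cite{HTY26}. For the squared loss and $k\ge3$, the simultaneous calibeating and calibration algorithm of \cite{CHJL26} gives the horizon $\widetilde O(\eps^{-(k+1)})$. In that case our contribution is to remove the logarithms and prove the matching lower bound. Calibeating \cite{FH23} under many losses at once is studied in \cite{FH26,FGM26}.

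\textbf{Unknown losses.}
U-calibration \cite{KLST23} and omniprediction \cite{GKR22,OKK25} ask for one forecast with low regret under many losses. Two recent works are closest to ours. Besides the results in Table~\ref{tab:binary}, Okoroafor \cite{Oko26} obtains $\widetilde O(T^{1/3})$ contextual swap regret for all convex $1$-Lipschitz proper losses at once. Liu, Luo and Ratliff \cite{LLR26} study omniprediction for all mixable proper losses, and prove an $\Omega(LT^{1/3})$ regret lower bound for bounded $L$-Lipschitz losses against two benchmark predictors. The exponent $\frac13$ for families of smooth losses is therefore not new. What we show is that with a single hint it persists for very sharp losses, at a price of exactly $\log L$.

\textbf{Techniques.}
Choosing forecasts to keep a supermartingale from growing is defensive forecasting \cite{VTS05}. Exponential tests for each bin, over a geometric grid of learning rates, appear in \cite{Oko26}. Splitting dyadic bins according to their usage appears in \cite{HMRZ26}, and our shrinking cells are modeled on the zooming algorithm of \cite{KSU08}. That regret to one distinguished expert can be far below $\sqrt T$ was shown in \cite{EKMW08}. Our lower bounds use truthful hints as in \cite{CLNR26,HTY26}, blockwise bisection as in \cite{BPS09}, and a loss that depends on the outcomes as in \cite{LLR26}.

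\section{Preliminaries}\label{sec:prelims}

\textbf{Notation.}
We write $[n]:=\{1,\dots,n\}$, $[x]_i$ for a coordinate of $x$, and $\ind_{\mathcal E}$ for the indicator of an event. Logarithms are natural unless marked. Constants $c,C$, and those hidden by asymptotic notation, depend only on $k$. We use Hoeffding's lemma in the following form: if $U$ takes values in an interval of length $\theta$, then $\E[e^U]\le\exp(\E[U]+\theta^2/8)$.

\textbf{Proper losses.}
The \emph{link} of $\ell\in\calL_\infty$ is the map $\psi:\calX\to[-1,1]^d$ with coordinates $\psi_i(p):=\ell(p,0)-\ell(p,e_i)$. Each $\psi_i$ is $2L$-Lipschitz if $\ell\in\calL_L$. For $p\in\calX$ and $x\in\R^d$, define
\[
\ell(p,x):=\ell(p,0)-\inprod{\psi(p)}x,\qquad\omega(x):=\sup_{p'\in\calX}\{-\ell(p',x)\},\qquad D(x\|p):=\omega(x)+\ell(p,x)\ge0.
\]
The function $\omega$ is convex on $\R^d$ and $1$-Lipschitz in each coordinate. For $x\in\calX$ we have $\ell(p,x)=\E_{y\sim x}[\ell(p,y)]$, so properness says that $D(p\|p)=0$. Hence $\psi(p)$ is a subgradient of $\omega$ at $p$, and $D$ is the associated Bregman divergence. Expanding the definitions gives, for $p,q,\mu\in\calX$ and $y\in\calY$,
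\begin{align}
D(\mu\|p)+D(p\|\mu)&=\inprod{\psi(\mu)-\psi(p)}{\mu-p},\label{eq:sym}\\
\ell(p,y)-\ell(q,y)&=D(\mu\|p)-D(\mu\|q)+\inprod{\psi(q)-\psi(p)}{y-\mu}.\label{eq:decomp}
\end{align}
The lower bounds use the following standard converse.

\begin{lemma}\label{lem:build}
Let $f:\R^d\to\R$ be convex with $G$-Lipschitz gradient, and let $\norm{\nabla f}\le M$ on $\calX$. Then $\ell_f(p,y):=f(y)-f(p)-\inprod{\nabla f(p)}{y-p}$ is proper, takes values in $[0,2M\operatorname{diam}\calX]$, and is $(G\operatorname{diam}\calX)$-Lipschitz in $p$. Its link is $\nabla f$ plus a constant vector.
\end{lemma}
\begin{proof}
We have $\E_{y\sim x}[\ell_f(p,y)-\ell_f(x,y)]=f(x)-f(p)-\inprod{\nabla f(p)}{x-p}\ge0$. Along a unit-speed segment $p(s)$, the loss is absolutely continuous with derivative $-\inprod{\frac{\mathrm d}{\mathrm ds}\nabla f(p(s))}{y-p(s)}$. The range and the link can be read off from the definition.
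\end{proof}

\section{Adaptive Binning}\label{sec:binning}

This section describes how all of our algorithms round a \emph{target} $x_t\in\calX$ to a prediction $p_t$. Section~\ref{ssec:rule} gives the rule and its combinatorial properties. Section~\ref{ssec:calpot} gives a potential that bounds the $\calK_2$ error of the rounded predictions.

\subsection{Setup}\label{ssec:rule}

Fix two powers of two $r\le\eta\le\frac12$, and let
\[
n:=\eta^{-2},\qquad B:=2^{d+2},\qquad N:=r^{-d}+\frac Tn.
\]
A \emph{cube} is a set $z+[0,s)^d$ that meets $\calX$, where $s$ is a power of two (possibly larger than $1$) and $z\in s\Z^d$. For a cube $Q$ we write $|Q|$ for its side and $z_Q$ for its corner $z$, which lies in $\calX$. We write $Q^{(j)}$ for the cube of side $2^j|Q|$ containing $Q$.

A \emph{bin} is a cube of side at most $r$. Each bin has a count $n_Q$, initially $0$. The bin is \emph{empty} if $n_Q=0$, \emph{open} if $1\le n_Q<n$, and \emph{full} if $n_Q=n$. The \emph{catchment} of an open bin is $Q^{(j(Q))}$, where
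\[
j(Q):=\max\{j\in\Z_{\ge0}\mid n_Q<nB^{-j}\}.
\]
A catchment contains its bin, and can only shrink as the count grows.

\begin{definition}[Binning rule]\label{def:rule}
Given the target $x_t$, choose a bin $Q_t$ and a cube $A_t$ as follows.
\begin{enumerate}
\item If $x_t$ lies in the catchment of some open bin, let $Q_t$ be the earliest opened such bin, and let $A_t$ be its catchment.
\item Otherwise, let $Q_t=A_t$ be the largest bin that contains $x_t$ and is not full. This bin is empty.
\end{enumerate}
Then output $p_t:=z_{Q_t}$, increase $n_{Q_t}$ by one, and set $\rho_t:=2\eta+|A_t|$.
\end{definition}

In both cases $x_t\in A_t$ and $p_t\in Q_t\subseteq A_t$.

\begin{lemma}\label{lem:bins}
Apply Definition~\ref{def:rule} to any targets $x_{[T]}$. Let $n_Q$ denote the final counts, and $\calQ$ the final set of nonempty bins.
\begin{enumerate}
\item[(a)] Every bin containing a member of $\calQ$ is in $\calQ$, and $|\calQ|=O(N)$.
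\item[(b)] For each cube $A$, at most $2n\min\{1,r^2/|A|^2\}$ rounds have $A_t=A$.
\item[(c)] For each $Q\in\calQ$, we have $\sum_{t:Q_t=Q}\rho_t\le6\sqrt{n_Q}$.
\item[(d)] We have $\sum_{Q\in\calQ}\log(n/n_Q)=O(N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) When a bin is opened, all larger bins containing it are full. There are at most $T/n$ full bins, each with at most $2^d$ children, and at most $(1+1/r)^d$ bins of side $r$.

(b) For a bin $Q$ and $j\ge0$, at most $nB^{-j}$ rounds have $(Q_t,A_t)=(Q,Q^{(j)})$. For $j=0$ this holds because a full bin is never chosen. For $j\ge1$ it holds because the count before such a round lies in $[1,nB^{-j})$. There are at most $2^{dj}$ cubes $Q$ with $Q^{(j)}=A$, and they are bins only if $2^j\ge|A|/r$. Summing $2^{dj}nB^{-j}=n4^{-j}$ over these $j$ proves the claim.

(c) Suppose $Q$ is chosen when its count is $i\in[n-1]$. Then $A_t=Q^{(j)}$ with $4^j\le B^j<n/i$, so $|A_t|\le\eta\sqrt{n/i}=i^{-1/2}$ and $\rho_t\le3i^{-1/2}$. On the round that opens $Q$, we have $\rho_t\le3\eta\le3n_Q^{-1/2}$. The total is at most $3\sum_{i\in[n_Q]}i^{-1/2}\le6\sqrt{n_Q}$.

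(d) Full bins contribute zero. To each bin $Q$ that is open at the end, associate the path $\{Q^{(0)},\dots,Q^{(j(Q))}\}$. By maximality of $j(Q)$, we have $\log(n/n_Q)\le(j(Q)+1)\log B$. It therefore suffices to bound the total size of the paths.

The paths are disjoint. Indeed, suppose those of $Q\ne Q'$ share a cube, and $Q'$ was opened later than $Q$. Then $Q'$ lies inside the final catchment of $Q$, and hence inside its catchment at the time $Q'$ was opened. The first case of Definition~\ref{def:rule} would have applied on that round, a contradiction.

By (a), a cube on a path either belongs to $\calQ$ or has side $2^ir$ with $1\le i\le\log_Bn$. The number of cubes of the second kind is at most $\sum_{i\le\log_Bn}(1+2^{-i}/r)^d=O(r^{-d}+\log n)$. This is $O(N)$, since $\log n\le2/\eta\le2/r$.
\end{proof}

\subsection{Calibration potential}\label{ssec:calpot}

Let $\Lambda$ be the set of vectors $\pm\theta e_i$, where $i\in[d]$ and $\theta\in[\eta,1]$ is a power of two. Let $\pi$ be the probability distribution on $\Lambda$ proportional to $1/\norm\lambda$, so that $\pi(\lambda)\ge\frac{\eta}{4d\norm\lambda}$. For each bin $Q$, define
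\[
W_{Q,t}:=\sum_{\lambda\in\Lambda}\pi(\lambda)\exp\bigg(\sum_{\tau\le t:\,Q_\tau=Q}\Big(\inprod\lambda{y_\tau-p_\tau}-\norm\lambda\rho_\tau-\frac{\norm\lambda^2}8\Big)\bigg),\qquad W_t:=\prod_QW_{Q,t}.
\]
Empty bins contribute a factor $1$. In particular $W_0=1$.

\begin{lemma}\label{lem:calpot}
The potential has the following properties.
\begin{enumerate}
\item[(a)] Fix the first $t-1$ rounds and a target $x_t$. If $\mu\in\calX$ satisfies $\norm{x_t-\mu}_\infty\le2\eta$, then $\E_{y_t\sim\mu}[W_t]\le W_{t-1}$.
\item[(b)] For all targets and labels, $T\calK_2^2\le8d\log W_T+O(N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Only the factor of $Q_t$ changes. Since $x_t,p_t\in A_t$, we have $\inprod\lambda{\mu-p_t}\le\norm\lambda\rho_t$ for every $\lambda\in\Lambda$. Also $\inprod\lambda{y_t}$ lies in an interval of length $\norm\lambda$. Apply Hoeffding's lemma to each term.

(b) Fix $Q\in\calQ$ and write
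\[
m:=n_Q,\qquad S_Q:=\sum_{t:Q_t=Q}(y_t-p_t),\qquad s:=\norm{S_Q}_\infty\le m,\qquad u:=\frac s{\sqrt m}.
\]
For each power of two $\theta\in[\eta,1]$, some $\lambda\in\Lambda$ of norm $\theta$ has $\inprod\lambda{S_Q}=\theta s$. Keeping only this term and using Lemma~\ref{lem:bins}(c),
\[
\log W_{Q,T}\ge\theta\Par{s-6\sqrt m-\frac{\theta m}8}-\log\frac{4d\theta}\eta.
\]
If $u<16$, the choice $\theta=\eta$ gives $\log W_{Q,T}\ge-7-\log(4d)$, since $\eta^2m\le1$. If $u\ge16$, then $s/m\in[16\eta,1]$, and we may choose $\theta\in(\frac s{2m},\frac sm]$. The first term is then at least $\theta s/2\ge u^2/4$. Moreover $\theta/\eta\le u\sqrt{n/m}$ and $\log u\le u^2/8$. In both cases,
\[
u^2\le8\log W_{Q,T}+4\log\frac n{n_Q}+O(1).
\]
The partition of rounds by bins refines the partition by predicted values. Hence Cauchy--Schwarz gives $T\calK_2^2\le\sum_{Q\in\calQ}\norm{S_Q}^2/n_Q$, and each summand is at most the corresponding $du^2$. Now sum the last display, using Lemma~\ref{lem:bins}(a) and (d).
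\end{proof}

\section{Recalibration}\label{sec:recal}

In this section the labels are binary. Fix a power of two $\eta\le\frac12$ and a horizon $T\ge\eta^{-3}$. We use Section~\ref{sec:binning} with the power of two $r$ determined by $\eta^2T\le1/r<2\eta^2T$. Then
\begin{equation}\label{eq:params}
r\le\eta,\qquad N\le3\eta^2T,\qquad rN\le2.
\end{equation}
Section~\ref{ssec:thr} introduces a second potential, for the excess loss. Section~\ref{ssec:main} combines the two potentials, and the remaining subsections derive consequences.

\subsection{Threshold potential}\label{ssec:thr}

For a threshold $v\in[0,1]$, define its cumulative cost and its rounding allowance by
\[
R_t(v):=\sum_{\tau\le t}(v-y_\tau)\Par{\ind_{v<p_\tau}-\ind_{v<q_\tau}},\qquad P_t(v):=\sum_{\tau\le t}2\eta\rho_\tau\ind_{v\in A_\tau}.
\]
For $G\ge2$, call a measurable $w:[0,1]\to[0,G]$ a \emph{$G$-weight} if $\int_0^1w\le2$. The link $\psi$ of a loss $\ell\in\calL_L$ is nondecreasing and $2L$-Lipschitz, with values in $[-1,1]$. So $\psi'$ is a $2L$-weight. Differentiating $\ell(p,y)=-\omega(p)-\psi(p)(y-p)$ in $p$ gives $(p-y)\psi'(p)$ almost everywhere. Therefore
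\begin{equation}\label{eq:mixture}
T\cdot\exc_\ell=\int_0^1R_T(v)\psi'(v)\,\mathrm dv.
\end{equation}
Our threshold potential and total potential are
\[
V_t:=\int_0^1\exp\big(\eta R_t(v)-P_t(v)\big)\,\mathrm dv,\qquad\Phi_t:=W_t+V_t.
\]
Given the first $t-1$ rounds and $q_t$, let $\Phi_t(x,y)$ be the value of $\Phi_t$ that results from target $x$ and label $y$. Targets will come from the finite set $\calN_t:=\{q_t\}\cup(\eta\Z\cap[0,1])$.

\begin{lemma}\label{lem:oracle}
There is a distribution $\mathbf a_t$ on $\calN_t$ such that $\E_{x\sim\mathbf a_t}[\Phi_t(x,y)]\le\Phi_{t-1}$ for both $y\in\{0,1\}$.
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to find, for each $\mu\in[0,1]$, a target $x\in\calN_t$ with $\E_{y\sim\mu}[\Phi_t(x,y)]\le\Phi_{t-1}$. If $|q_t-\mu|\le2\eta$, take $x=q_t$. Otherwise take a multiple $x$ of $\eta$ that lies between $q_t$ and $\mu$ and has $\eta\le|x-\mu|\le2\eta$. Lemma~\ref{lem:calpot}(a) handles $W_t$.

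For $V_t$, fix $v$ and let $U:=(v-y)(\ind_{v<p_t}-\ind_{v<q_t})$, where $p_t,A_t,\rho_t$ result from the target $x$. The variable $U$ lies in an interval of length $1$. By Hoeffding's lemma, it is enough to check that either $U$ is identically zero, or
\begin{equation}\label{eq:drift}
\E_{y\sim\mu}[U]+\frac\eta8\le2\rho_t\ind_{v\in A_t}.
\end{equation}
If $v\in A_t$, then $\E[U]\le|v-\mu|\le|A_t|+2\eta=\rho_t$, and \eqref{eq:drift} holds.

Now let $v\notin A_t$. The interval $A_t$ contains both $x$ and $p_t$, so $\ind_{v<p_t}=\ind_{v<x}$. Hence $U$ vanishes unless $q_t\le v<x$ or $x\le v<q_t$. In the first case $x\le\mu-\eta$, and $\E[U]=v-\mu\le-\eta$. In the second case $x\ge\mu+\eta$, and $\E[U]=\mu-v\le-\eta$. Both give \eqref{eq:drift}.
\end{proof}

A single threshold can receive a large allowance. The next proof shows that such thresholds have exponentially small measure.

\begin{lemma}\label{lem:weights}
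For all hints, targets and labels, every $Z\ge\max\{1,V_T\}$, and every $G$-weight $w$,
\[
\int_0^1R_T(v)w(v)\,\mathrm dv\le\frac{C\log(GZ)}\eta.
\]
\end{lemma}
\begin{proof}
Let $f$ satisfy $\int_0^1e^f\le M$, where $M\ge1$. Integrating the pointwise inequality $f\le\log(GM)+e^f/(GM)$ against $w$ gives the change of measure bound
\begin{equation}\label{eq:com}
\int_0^1fw\le2\log(GM)+1.
\end{equation}
In particular, $\int_0^1(\eta R_T-P_T)w\le2\log(GZ)+1$. It remains to show that $\int_0^1P_Tw=O(\log G)$.

Let $H(v)$ be the number of bins in $\calQ$ that contain $v$. We group the terms of $P_T(v)$ by the cube $A_t=A\ni v$, and apply Lemma~\ref{lem:bins}(b). If $|A|\le r$, then $A\in\calQ$ by Lemma~\ref{lem:bins}(a), and its contribution is at most $2\eta\cdot3\eta\cdot2n=12$. For each $i\ge1$, the cube of side $2^ir$ containing $v$ contributes at most $2\eta\cdot(3\cdot2^i\eta)\cdot2n4^{-i}=12\cdot2^{-i}$. Thus
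\[
P_T(v)\le12(H(v)+1).
\]
If $H(v)\ge1$, then by Lemma~\ref{lem:bins}(a) the smallest bin of $\calQ$ containing $v$ has length $2^{1-H(v)}r$. Using \eqref{eq:params},
\[
\int_0^12^{H(v)}\,\mathrm dv\le1+\sum_{Q\in\calQ}|Q|\cdot\frac{2r}{|Q|}=1+O(rN)=O(1).
\]
Applying \eqref{eq:com} to $f=H\log2$ gives $\int_0^1Hw=O(\log G)$, as required.
\end{proof}

\subsection{Main result}\label{ssec:main}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\mathsf{ObliviousRecalibrate}(\eta,T)$}\label{alg:main}
\textbf{Input:} A power of two $\eta\le\frac12$ and a horizon $T\ge\eta^{-3}$\;
Let $r$ be the power of two with $\eta^2T\le1/r<2\eta^2T$, and start with all bins empty\;
\For{$t\in[T]$}{
Receive $q_t$, and compute $\Phi_t(x,y)$ for all $(x,y)\in\calN_t\times\{0,1\}$\;
$\mathbf a_t\gets$ a distribution on $\calN_t$ minimizing $\max_y\E_{x\sim\mathbf a_t}[\Phi_t(x,y)]$\;
Draw $x_t\sim\mathbf a_t$, output the prediction $p_t$ given by Definition~\ref{def:rule}, and receive $y_t$\;
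}
\end{algorithm}

The exponent in $V_t$ is piecewise affine with $O(t)$ pieces, and $\mathbf a_t$ solves a matrix game with two columns. So Algorithm~\ref{alg:main} uses $\operatorname{poly}(T)$ arithmetic operations and exponentiations on real numbers.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} in Model~\ref{model:hsp} with binary labels. The random variable $Z:=1+\Phi_T$ has $\E[Z]\le3$, and on every realization,
\begin{equation}\label{eq:main}
\calK_2^2\le C\Par{\eta^2+\frac{\log Z}T},\qquad\exc_\ell\le\frac{C\log(LZ)}{\eta T}\quad\text{for all }L\ge2,\ \ell\in\calL_L.
\end{equation}
Consequently, for $\alpha,\beta\in(0,\frac12)$, a choice of $\eta=\Theta(\alpha)$ that depends only on $\alpha$ achieves strong $(\alpha,\beta)$-recalibration under $\calL_L$ whenever
\[
T\ge C\Par{\frac1{\alpha^3}+\frac{\log L}{\alpha\beta}}.
\]
\end{theorem}
\begin{proof}
Nature fixes $(q_t,y_t)$ before $x_t$ is drawn. Conditionally on the past and on this pair, Lemma~\ref{lem:oracle} shows that $\Phi_t$ has mean at most $\Phi_{t-1}$. Hence $\E[\Phi_T]\le\Phi_0=2$.

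Both potentials are positive, so $Z\ge\max\{1,W_T,V_T\}$. The first bound in \eqref{eq:main} follows from Lemma~\ref{lem:calpot}(b) and \eqref{eq:params}. The second follows from \eqref{eq:mixture} and Lemma~\ref{lem:weights} with $G=2L$.

By Jensen's inequality, $\E[\log Z]\le\log3$. Therefore $\E[\calK_2]\le\E[\calK_2^2]^{1/2}=O(\eta)$ and $\E[\sup_{\ell\in\calL_L}\exc_\ell]=O(\frac{\log L}{\eta T})$. Take $\eta$ to be the largest power of two below $c\alpha$, for a small constant $c$.
\end{proof}

Markov's inequality gives $Z\le3/\delta$ with probability at least $1-\delta$. So \eqref{eq:main} also yields a high-probability bound.

\begin{corollary}\label{cor:whp}
Let $\eps,\delta\in(0,\frac12)$ and $T\ge C\eps^{-3}\log(L/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} with $\eta=\Theta(\eps)$ has $\calK_2\le\eps$ and $\sup_{\ell\in\calL_L}\exc_\ell\le\eps^2$.
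\end{corollary}

\begin{remark}[Unnormalized losses]\label{rem:scale}
Let $\ell$ be any $L$-Lipschitz binary proper loss with $L\ge1$, as in Assumption 1 of \cite{HTY26}. Then $(\ell(p,y)-\ell(y,y))/L$ belongs to $\calL_2$. Theorem~\ref{thm:main} with $\beta=\eps^2/L$ gives strong $(\eps,\eps^2)$-recalibration under all such losses in $O(L\eps^{-3})$ rounds.
\end{remark}

\subsection{Discontinuous losses}

\begin{corollary}\label{cor:bits}
Let $\eps\in(0,\frac12)$ and suppose the hints are $b$-bit. Algorithm~\ref{alg:main} with $\eta=\Theta(\eps)$ achieves strong $(\eps,\eps^2)$-recalibration under $\calL_\infty$ whenever $T\ge C\eps^{-3}(b+\log\frac1\eps)$.
\end{corollary}
\begin{proof}
Let $\gamma$ be the largest power of two with $\gamma\le\min\{2^{-b},1/T\}$. All hints and targets are multiples of $\gamma$. A nonempty bin contains the target that opened it, and a dyadic interval containing a multiple of $\gamma$ has such a multiple as its left endpoint. So all predictions are multiples of $\gamma$ too.

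Fix $\ell\in\calL_\infty$. For $a\in\gamma\Z\cap[0,1)$, let $m_a:=\psi(a+\gamma)-\psi(a)\ge0$, and set $w:=m_a/\gamma$ on $[a,a+\gamma)$. Then $w$ is a $\frac2\gamma$-weight. The affine function $y\mapsto\ell(a+\gamma,y)-\ell(a,y)$ has slope $-m_a$. By properness it is nonnegative at $a$ and nonpositive at $a+\gamma$. So it equals $m_a(\theta_a-y)$ for some $\theta_a\in[a,a+\gamma]$, and is within $\gamma m_a$ of $\int_a^{a+\gamma}(v-y)w(v)\,\mathrm dv$.

Sum this over the grid intervals between $q_t$ and $p_t$, and then over $t$. Since $\sum_am_a\le2$, Lemma~\ref{lem:weights} gives
\[
T\cdot\exc_\ell\le\int_0^1R_Tw+2\gamma T=O\Par{\frac{b+\log T+\log Z}\eta}.
\]
The bound is uniform in $\ell$. Take expectations as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Calibeating and calibration}

Let $\bar y_t(v)$ be the average label over rounds $\tau\le t$ with $q_\tau=v$, or $0$ if there are none. Calibeating \cite{FH23} compares the learner with the refinement score $\mathcal R_\ell:=\frac1T\sum_t\ell(\bar y_T(q_t),y_t)$.

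\begin{corollary}\label{cor:calibeat}
Let $\eps\in(0,\frac12)$. There is an algorithm, depending only on $\eps$ and $T$, with the following guarantee. If the hints take at most $s$ values and $T\ge C(\eps^{-3}\log L+Ls\eps^{-2}\log\frac{Ls}\eps)$, then
\[
\E[\calK_2]\le\eps,\qquad\E\bigg[\sup_{\ell\in\calL_L}\Big(\frac1T\sum_{t\in[T]}\ell(p_t,y_t)-\mathcal R_\ell\Big)\bigg]\le\eps^2.
\]
\end{corollary}
\begin{proof}
Proposition 1 and Lemma 10 of \cite{HTY26} show that, on every such sequence and for every $L$-Lipschitz proper $\ell$, the forecasts $\bar y_{t-1}(q_t)$ have average loss at most $\mathcal R_\ell+Ls(\log T+1)/T$. These forecasts do not depend on $\ell$. Use them as the hints in Theorem~\ref{thm:main}, with $(\alpha,\beta)=(\eps,\eps^2/2)$.
\end{proof}

\section{Extensions to Multiple Classes}\label{sec:multi}

We now take $k\ge3$, so $d\ge2$, and write $\Gamma:=L^{(d-1)/2}$. Identity \eqref{eq:decomp} bounds the excess loss by a rounding term plus a noise term. Sections~\ref{ssec:round} and~\ref{ssec:entropy} prepare for these two terms, and Section~\ref{ssec:multi_main} proves the upper bounds in Theorem~\ref{thm:multi_inf}.

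\subsection{Rounding}\label{ssec:round}

\begin{lemma}\label{lem:round}
Apply Definition~\ref{def:rule} with $r=\eta$ to any targets $x_{[T]}$. For every $\ell\in\calL_L$,
\[
\sum_{t\in[T]}D(x_t\|p_t)=O\Par{\eta^2T+\Gamma\eta^{-d}}.
\]
\end{lemma}
\begin{proof}
Let $\Delta(z;u):=\omega(z+u)+\omega(z-u)-2\omega(z)\ge0$. This second difference is unchanged if $\omega$ is replaced by any $D(\cdot\|p)$. Let $A$ be a cube with side $s$ and corner $z$, and let $x,p\in A\cap\calX$. Then
\[
D(x\|p)\le\Delta(p;x-p)\le D(x\|z)+D(2p-x\|z)\le2\sum_{i\in[d]}\Delta(z;2dse_i).
\]
The first two steps use $D\ge0$. For the last, both $x$ and $2p-x$ lie in the convex hull of the points $z\pm2dse_i$, and $D(\cdot\|z)$ is convex, nonnegative, and zero at $z$.

Now sum $\Delta(z;2dse_i)$ over $z\in s\Z^d\cap[0,1]^d$. Along each line in direction $e_i$, the sum telescopes to at most $4d$ first differences of $\omega$, each at most $2ds$ in absolute value. There are at most $(1+1/s)^{d-1}$ lines. By Lemma~\ref{lem:bins}(b), the rounds with $|A_t|=s$ therefore contribute
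\[
O\Par{\eta^{-2}\min\{1,\eta^2/s^2\}\cdot s(1+1/s)^{d-1}}.
\]
For $s=2^j\eta$ with $j\ge0$, this is $O(2^{-j}\eta^{-d})$, which sums to $O(\eta^{-d})$. For $s=2^{-j}\eta$ it is $O(2^{j(d-1)}\eta^{-d})$, which sums to $O(\Gamma\eta^{-d})$ over $1\le2^j\le\sqrt L$. Each remaining round has $|A_t|\le\eta/\sqrt L$, and \eqref{eq:sym} gives $D(x_t\|p_t)=O(L|A_t|^2)=O(\eta^2)$.
\end{proof}

\subsection{Metric entropy of links}\label{ssec:entropy}

We use two classical results. The \emph{$u$-entropy} of a set is the logarithm of the least number of balls of radius $u$ that cover it.

\begin{proposition}[\cite{Bro76}]\label{prop:bro}
Fix an integer $m\ge1$ and $M\ge1$. In the sup norm, the convex $M$-Lipschitz functions $[0,1]^m\to[-M,M]$ have $u$-entropy at most $C_{m,M}\,u^{-m/2}$ for $u\in(0,1]$.
\end{proposition}

\begin{proposition}[Dudley's bound; see Theorem 5.22, \cite{Wai19}]\label{prop:dudley}
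Let $\{X_\theta\}$ be a centered process indexed by a metric space with metric $\varrho$, diameter at most $M$, and finite $u$-entropy $\mathcal H(u)$. Suppose that $|X_\theta-X_{\theta'}|\le a\varrho(\theta,\theta')$ always, and that $\E[e^{\lambda(X_\theta-X_{\theta'})}]\le e^{\lambda^2\sigma^2\varrho(\theta,\theta')^2/2}$ for all $\lambda\in\R$. Then for $0<\delta\le M$,
\[
\E\Big[\sup_{\theta,\theta'}(X_\theta-X_{\theta'})\Big]\le2a\delta+32\sigma\int_{\delta/4}^M\sqrt{\mathcal H(u)}\,\mathrm du.
\]
\end{proposition}

\begin{lemma}\label{lem:entropy}
In the metric $\sup_{x\in\calX}\norm{\psi(x)-\tilde\psi(x)}$, the set of links of losses in $\calL_L$ has $u$-entropy $O(\Gamma u^{-d})$ for $0<u\le2\sqrt d$.
\end{lemma}
\begin{proof}
Let $\delta:=u/(8\sqrt d)$ and $h:=\delta/L$. We partition $\calL_L$ into $\exp(O(\Gamma\delta^{-d}))$ classes, such that two losses in one class have $|\psi_1-\tilde\psi_1|\le8\delta$ on $\calX$. Doing the same for each coordinate and intersecting the partitions proves the lemma.

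Write points of $\calX$ as $(v,z)$, where $z$ lies in the analogous simplex of dimension $d-1$ and $0\le v\le\bar v(z):=1-\sum_i[z]_i$. For $s\in[-1,1]$, define
\[
F_s(z):=\min_{0\le v\le\bar v(z)}\{\omega(v,z)-sv\}.
\]
This function is bounded by $2$ in absolute value. It is convex, being a partial minimum of a convex function over a convex set. It is $O(1)$-Lipschitz, because substituting $v=\theta\bar v(z)$ makes it a minimum over $\theta\in[0,1]$ of $O(1)$-Lipschitz functions. Infimal convolution with a multiple of the norm extends it to a convex $O(1)$-Lipschitz function on $[0,1]^{d-1}$.

By Proposition~\ref{prop:bro}, we can partition $\calL_L$ so that two losses in one class satisfy
\begin{equation}\label{eq:close}
\sup_z|F_s(z)-\tilde F_s(z)|\le\frac{\delta h}3\quad\text{for all }s\in\delta\Z\cap[-1,1].
\end{equation}
The logarithm of the number of classes is $O(\delta^{-1}(\delta h)^{-(d-1)/2})=O(\Gamma\delta^{-d})$.

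Take two losses in one class, and first consider a point $(v,z)$ with $v+h\le\bar v(z)$. Suppose that $\tilde\psi_1(v,z)>\psi_1(v,z)+4\delta$. Since $\psi_1(v+h,z)\le\psi_1(v,z)+2\delta$, there is $s\in\delta\Z$ with
\[
-1\le\psi_1(v+h,z)<s<s+\delta<\tilde\psi_1(v,z)\le1.
\]
Links are subgradients, so every minimizer defining $F_s(z)$ is at least $v+h$, and every minimizer defining $\tilde F_{s+\delta}(z)$ is at most $v$. Using these minimizers as candidates for $F_{s+\delta}(z)$ and $\tilde F_s(z)$ respectively,
\[
F_s(z)-F_{s+\delta}(z)\ge\delta(v+h),\qquad\tilde F_s(z)-\tilde F_{s+\delta}(z)\le\delta v.
\]
The left sides differ by at least $\delta h$, contradicting \eqref{eq:close}. By symmetry, $|\psi_1-\tilde\psi_1|\le4\delta$ at every such point.

For arbitrary $x\in\calX$, the point $(1-h)x$ is of this kind and is within distance $h$ of $x$. Hence $|\psi_1(x)-\tilde\psi_1(x)|\le4\delta+4Lh=8\delta$.
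\end{proof}

\subsection{Main theorem}\label{ssec:multi_main}

\begin{theorem}\label{thm:multi}
Let $k\ge3$ and $\eps\in(0,\frac12)$. Strong $(\eps,\eps^2)$-recalibration is achievable under $\{\lsq\}$ if $T\ge C\eps^{-(k+1)}$. It is achievable under $\calL_L$ if
\[
T\ge\begin{cases}C\sqrt L\,\eps^{-4}\log^2\frac1\eps&k=3,\\ CL^{(k-2)/2}\eps^{-2(k-1)}&k\ge4.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $\calL$ be the family in question, with $L=2$ in the case $\calL=\{\lsq\}$. In every case $T=\Omega(\Gamma\eps^{-(d+2)})$, because $2d\ge d+2$. We show that the learner can keep the expectation of
\[
\Pi:=\calK_2^2+\max\Big\{0,\sup_{\ell\in\calL}\exc_\ell\Big\}
\]
at $O(\eps^2)$. Both summands are nonnegative, so rescaling $\eps$ then proves the theorem.

We follow the minimax proof of calibration \cite{Har22}. Round each hint to a fixed finite $\frac{\eps^2}L$-net of $\calX$, which changes $\Pi$ by at most $\eps^2$. Let $r=\eta$ be the power of two in $(\frac\eps2,\eps]$. Restrict predictions to the finite set $\calX\cap2^{-T}r\Z^d$, which contains all possible outputs of the binning rule in $T$ rounds. This is a finite zero-sum game with payoff $\Pi$. By the minimax theorem, it suffices to respond to each mixed strategy of nature.

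Given such a strategy, the learner applies Definition~\ref{def:rule} to the targets $x_t:=\E[y_t\mid q_{[t]},y_{[t-1]}]$. This recursively defines a deterministic strategy. By Lemma~\ref{lem:calpot}(a) we have $\E[W_T]\le1$. So Lemma~\ref{lem:calpot}(b) and Jensen's inequality give $\E[\calK_2^2]=O(N/T)=O(\eps^2)$.

Next, \eqref{eq:decomp} with $\mu=x_t$ and Lemma~\ref{lem:round} give, for all $\ell\in\calL$,
\[
T\cdot\exc_\ell\le O(\eps^2T)+X_\psi,\qquad X_\psi:=\sum_{t\in[T]}\inprod{\psi(q_t)-\psi(p_t)}{y_t-x_t}.
\]
The summands of $X_\psi$ are bounded martingale differences. For $\calL=\{\lsq\}$ we are done, since $\E|X_\psi|=O(\sqrt T)=O(\eps^2T)$.

For $\calL=\calL_L$, use the metric of Lemma~\ref{lem:entropy}. Applying Hoeffding's lemma round by round verifies the hypotheses of Proposition~\ref{prop:dudley} with $a=O(T)$ and $\sigma=O(\sqrt T)$. The zero loss belongs to $\calL_L$, so $\sup_\psi X_\psi\ge0$, and
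\[
\E\Big[\sup_\psi X_\psi\Big]=O\bigg(\eps^2T+\sqrt{\Gamma T}\int_{\eps^2/4}^{2\sqrt d}u^{-d/2}\,\mathrm du\bigg).
\]
The integral is $O(\log\frac1\eps)$ for $d=2$ and $O(\eps^{2-d})$ for $d\ge3$. At the stated horizons, the right side is $O(\eps^2T)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our three lower bounds share one lemma, which we prove in Section~\ref{ssec:corr}. We treat binary labels in Section~\ref{ssec:lb_binary} and more classes in Section~\ref{ssec:lb_multi}.

\subsection{Correlation with the noise}\label{ssec:corr}

Call a random sequence $(q_{[T]},y_{[T]})$ \emph{truthful} if each $q_t$ is a function of $y_{[t-1]}$, and $y_t\sim q_t$ given $y_{[t-1]}$. Such a sequence is drawn before play, independently of the learner's randomness.

\begin{lemma}\label{lem:corr}
Let $\beta\le\alpha^2$ and $\lsq\in\calL$. Suppose an algorithm satisfies \eqref{eq:weak} on every realization of a truthful sequence. Let $g:\calX\to\R^d$ be a measurable function that may depend on $y_{[T]}$, with $\sup_x\norm{g(x)}\le\delta$. Then, with expectations also taken over the sequence, the following hold.
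\begin{enumerate}
\item[(a)] $\E\sum_t\norm{p_t-q_t}^2\le2\beta T$.
\item[(b)] $\E\sum_t\inprod{g(p_t)}{y_t-q_t}\le3\alpha\delta T$.
\item[(c)] Let $\psi^\circ:\calX\to\R^d$ be a fixed bounded measurable function. If for every realization some loss in $\calL$ has link $\psi^\circ+g$ plus a constant vector, then $\E\sum_t\inprod{g(q_t)}{y_t-q_t}\le(\beta+3\alpha\delta)T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $q_t$ and $p_t$, the vector $y_t-q_t$ has mean zero. So $\E[\exc_{\lsq}]=\frac1{2T}\E\sum_t\norm{p_t-q_t}^2$, which proves (a).

For (b), split $y_t-q_t=(y_t-p_t)+(p_t-q_t)$, and group the first terms by the value of $p_t$. This bounds the sum by $\delta T\calK_1+\delta\sum_t\norm{p_t-q_t}$. By (a) and Cauchy--Schwarz, the expectation is at most $\delta T(\alpha+\sqrt{2\beta})\le3\alpha\delta T$.

For (c), apply \eqref{eq:weak} to each realization with its own loss, and average. Identity \eqref{eq:decomp} with $\mu=q_t$ gives
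\[
\beta T\ge\E\sum_t\inprod{\psi^\circ(q_t)-\psi^\circ(p_t)}{y_t-q_t}+\E\sum_t\inprod{g(q_t)-g(p_t)}{y_t-q_t}.
\]
The first expectation is zero. Now use (b).
\end{proof}

We also need a standard estimate. A centered binomial variable $S$ with variance $\sigma^2>0$ has $\E[S^4]\le3\sigma^4+\sigma^2$. H\"older's inequality therefore gives
\begin{equation}\label{eq:anti}
\E|S|\ge\frac{\E[S^2]^{3/2}}{\E[S^4]^{1/2}}\ge\frac\sigma{\sqrt{3+\sigma^{-2}}}.
\end{equation}

\subsection{Binary labels}\label{ssec:lb_binary}

\begin{construction}\label{con:binary}
Let $J,m,n$ be positive integers with $Jmn\le T$. Cut $[\frac14,\frac34]$ into $J$ blocks of length $\delta:=\frac1{2J}$. For each block in turn, let the current interval be the block, and run $m$ phases of the following form.
\begin{enumerate}
\item Let $v$ be the midpoint of the current interval. For $n$ rounds, set $q_t=v$ and draw $y_t\sim v$.
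\item Let $S$ be the sum of $y_t-v$ over these rounds. Replace the current interval by its left half if $S>0$, and by its right half otherwise.
\end{enumerate}
Let $I_j$ be the final interval in block $j$. On any remaining rounds, set $q_t=y_t=0$.
\end{construction}

\begin{theorem}\label{thm:lb}
Let $L\ge2$, $0<\alpha\le\frac1{128}$ and $0<\beta\le\alpha^2$. With binary labels, $(\alpha,\beta)$-recalibration under $\calL_L$ requires
\[
T\ge2^{-17}\cdot\frac{\log_2L}{\alpha\beta}.
\]
In particular, it is impossible under $\calL_\infty$ at every horizon.
\end{theorem}
\begin{proof}
Use Construction~\ref{con:binary} with
\[
n:=\min\{\lfloor(128\alpha)^{-2}\rfloor,T\},\qquad m:=\min\{\lfloor\log_2L\rfloor,\lfloor T/n\rfloor\},
\]
and with $J$ the largest power of two such that $Jmn\le T$. Then $J\ge1$ and $Jmn\ge T/2$. Define a convex function $f$ by $f(0)=0$ and
\[
f'(p):=\delta\sum_{j\in[J]}\frac{|I_j\cap(-\infty,p]|}{|I_j|}.
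\]
Since $|I_j|=\delta2^{-m}$, the derivative is $2^m$-Lipschitz, and it takes values in $[0,\frac12]$. Lemma~\ref{lem:build} gives $\ell_f\in\calL_L$. Let $\psi^\circ(p)$ be $\delta$ times the number of blocks contained in $[0,p]$. This function does not depend on the labels, and $g:=f'-\psi^\circ$ takes values in $[0,\delta]$.

Consider a phase of block $j$, with hint $v$ and sum $S$. The interval $I_j$ lies to the left of $v$ if $S>0$, and to the right otherwise. Hence $g(v)=\delta\ind_{S>0}$. Given the earlier phases, $S$ is a centered binomial with variance at least $3n/16$, so \eqref{eq:anti} gives $\E|S|\ge\sqrt n/8$. The phase thus contributes at least $\delta\sqrt n/16$ to $\E\sum_tg(q_t)(y_t-q_t)$. By Lemma~\ref{lem:corr}(c),
\[
\beta+3\alpha\delta\ge\frac{Jm\delta\sqrt n}{16T}\ge\frac\delta{32\sqrt n}\ge4\alpha\delta.
\]
So $J\ge\frac\alpha{2\beta}\ge2$. Then $T\ge2mn$, and both minima defining $n$ and $m$ equal their first arguments. We conclude that
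\[
T\ge Jmn\ge\frac\alpha{2\beta}\cdot\frac{\log_2L}2\cdot\frac1{2(128\alpha)^2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:bits_lb}
Let $\eps\le\frac1{128}$ and $b\ge C\log\frac1\eps$. With binary labels and $b$-bit hints, $(\eps,\eps^2)$-recalibration under $\calL_\infty$ requires $T=\Omega(b\eps^{-3})$.
\end{corollary}
\begin{proof}
We may assume $T\le b\eps^{-3}$, so that $2T\le2^{b/2}$ for large $C$. Run the preceding proof with $L=2^{b/2}$. Every hint in it is a multiple of $\delta2^{-m}$, which is a power of two and is at least $\frac1{2TL}\ge2^{-b}$. So the proof uses the guarantee only on $b$-bit sequences.
\end{proof}

\subsection{Multiple classes}\label{ssec:lb_multi}

Let $a:=\frac1{4d}$, so that $[a,2a]^d\subset\calX$.

\begin{theorem}\label{thm:multi_lb}
Let $k\ge3$, $L\ge2$, $0<\alpha\le c$ and $0<\beta\le\alpha^2$. Then $(\alpha,\beta)$-recalibration under $\calL_L$ requires $T=\Omega(L^{(k-2)/2}\beta^{-(k-1)})$.
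\end{theorem}
\begin{proof}
Let $m:=\lfloor\sqrt L\rfloor$, let $J$ be the least positive integer with $J^dm^{d-1}\ge T$, and let $s:=\frac a{Jm}$. Cut the slab $[a,a+a/m^2]\times[a,2a]^{d-1}$ into $J^dm^{d-1}$ boxes of dimensions $\frac sm\times s\times\dots\times s$. Let the hints be the centers of $T$ distinct boxes, and draw $y_t\sim q_t$ independently.

Let $\mathbf M:=\operatorname{diag}(m,1,\dots,1)$, and define
\[
f^\circ(x):=\phi([x]_1)+\frac12\sum_{i\ge2}[x]_i^2,\qquad\text{where }\phi'(v):=\min\{1,\max\{0,m^2(v-a)\}\}.
\]
The Hessian of $f^\circ$ equals $\mathbf M^2$ inside the slab, and lies between $0$ and $\mathbf M^2$ wherever it exists. Fix a smooth $\chi$ supported in $(-\frac12,\frac12)^d$, with $\norm{\nabla\chi}\le1$, $\norm{\nabla^2\chi}_{\mathrm{op}}\le1$, and $\nabla\chi(0)=\kappa e_1$ for a constant $\kappa\in(0,1]$. Put
\[
f(x):=\frac16\bigg(f^\circ(x)+\sum_{t\in[T]}\sign([y_t-q_t]_1)\cdot s^2\chi\Big(\frac{\mathbf M(x-q_t)}s\Big)\bigg).
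\]
The $t^{\text{th}}$ summand is supported inside the $t^{\text{th}}$ box. Its Hessian lies between $-\mathbf M^2$ and $\mathbf M^2$, and its gradient has norm at most $sm=a/J$. So $f$ is convex, $\nabla f$ is $\frac{m^2}3$-Lipschitz, and $\norm{\nabla f}\le\frac16(\sqrt2+a)\le\frac13$ on $\calX$. Since $\operatorname{diam}\calX=\sqrt2$, Lemma~\ref{lem:build} gives $\ell_f\in\calL_L$.

Apply Lemma~\ref{lem:corr}(c) with $\psi^\circ:=\frac16\nabla f^\circ$, $g:=\nabla f-\psi^\circ$ and $\delta:=\frac a{6J}$. On every round,
\[
\inprod{g(q_t)}{y_t-q_t}=\kappa\delta\,|[y_t-q_t]_1|\ge\kappa a\delta.
\]
Thus $\kappa a\delta\le\beta+3\alpha\delta$. For $\alpha\le c:=\kappa a/6$, this yields $J\ge\frac{\kappa a^2}{12\beta}\ge3$. By minimality of $J$, we obtain $T>(J-1)^dm^{d-1}=\Omega(L^{(d-1)/2}\beta^{-d})$.
\end{proof}

\begin{theorem}\label{thm:sq_lb}
Let $k\ge3$ and $0<\eps\le c$. Then $(\eps,\eps^2)$-recalibration under $\{\lsq\}$ requires $T=\Omega(\eps^{-(k+1)})$.
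\end{theorem}
\begin{proof}
Let $M$ be a constant chosen below. The box $[a,2a]^d$ contains $J_0\ge(\frac a{2M\eps})^d$ points at pairwise distance at least $2M\eps$. Keep $J:=\min\{J_0,T\}$ of them, called $v_1,\dots,v_J$. Use $v_j$ as the hint on a fixed set $I_j$ of $\lfloor T/J\rfloor$ rounds, and use the hint $0$ on any remaining rounds. Draw $y_t\sim q_t$ independently.

Write $\xi_t:=[y_t-q_t]_1$ and $S_j:=\sum_{t\in I_j}\xi_t$. By \eqref{eq:anti}, we have $\sum_j\E|S_j|\ge c_0\sqrt{JT}$, where $c_0>0$ depends only on $k$. Define $g(p):=\sign(S_j)$ if $\norm{p-v_j}<M\eps$, and $g(p):=0$ if there is no such $j$. Let $\iota_t$ be the indicator that $\norm{p_t-q_t}\ge M\eps$. Lemma~\ref{lem:corr}(a) gives $\E\sum_t\iota_t\le2T/M^2$.

For $t\in I_j$, the product $\iota_tg(p_t)$ is determined by $p_t$ and the labels outside $I_j$. It is therefore independent of $y_t$, and $\E[\iota_tg(p_t)\xi_t]=0$. If $\iota_t=0$, then $g(p_t)=\sign(S_j)$. Lemma~\ref{lem:corr}(b), applied to $g\cdot e_1$, now gives
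\begin{align*}
3\eps T\ge\E\sum_tg(p_t)\xi_t&=\sum_{j\in[J]}\E\Big[\sign(S_j)\sum_{t\in I_j}(1-\iota_t)\xi_t\Big]\\
&\ge\sum_{j\in[J]}\E|S_j|-\sum_{j\in[J]}\Big(\E\sum_{t\in I_j}\iota_t\Big)^{1/2}\ge\Big(c_0-\frac{\sqrt2}M\Big)\sqrt{JT}.
\end{align*}
The second line uses orthogonality of the martingale differences $\iota_t\xi_t$, and then Cauchy--Schwarz over $j$. Taking $M:=4/c_0$ yields $T\ge c_0^2J/(36\eps^2)$. For $\eps<c_0/6$ this forces $J<T$. Hence $J=J_0$, and $T=\Omega(\eps^{-(d+2)})$.
\end{proof}

\begin{thebibliography}{EKMW08}

\bibitem[BPS09]{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Bro76]{Bro76} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17(3), 1976.

\bibitem[CHJL26]{CHJL26} Y.~Chen, Z.~Huang, M.~I. Jordan, and H.~Luo. Calibeating made simple. arXiv:2603.22167, 2026.

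\bibitem[CLNR26]{CLNR26} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

\bibitem[Daw82]{Daw82} A.~P. Dawid. The well-calibrated Bayesian. \emph{Journal of the American Statistical Association}, 77(379), 1982.

\bibitem[DDF+25]{DDF25} Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. In \emph{STOC}, 2025.

\bibitem[EKMW08]{EKMW08} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.

\bibitem[FGM26]{FGM26} M.~Fichtl, C.~Guzm\'an, and N.~A. Mehta. Calibeating for general proper losses: A Bregman divergence approach. arXiv:2605.17269, 2026.

\bibitem[FH23]{FH23} D.~P. Foster and S.~Hart. ``Calibeating'': Beating forecasters at their own game. \emph{Theoretical Economics}, 18(4), 2023.

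\bibitem[FH26]{FH26} D.~P. Foster and S.~Hart. Proper calibeating. arXiv:2605.26703, 2026.

\bibitem[FV98]{FV98} D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85(2), 1998.

\bibitem[GKR+22]{GKR22} P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. In \emph{ITCS}, 2022.

\bibitem[Har22]{Har22} S.~Hart. Calibrated forecasts: The minimax proof. arXiv:2209.05863, 2022.

\bibitem[HMRZ26]{HMRZ26} Z.~Huang, J.~Morgenstern, A.~Roth, and C.~J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.

\bibitem[HTY26]{HTY26} L.~Hu, K.~Tian, and C.~Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.

\bibitem[KE17]{KE17} V.~Kuleshov and S.~Ermon. Estimating uncertainty online against an adversary. In \emph{AAAI}, 2017.

\bibitem[KLST23]{KLST23} R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng. U-calibration: Forecasting for an unknown agent. In \emph{COLT}, 2023.

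\bibitem[KSU08]{KSU08} R.~Kleinberg, A.~Slivkins, and E.~Upfal. Multi-armed bandits in metric spaces. In \emph{STOC}, 2008.

\bibitem[LLR26]{LLR26} J.~Liu, H.~Luo, and L.~J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.

\bibitem[OKK25]{OKK25} P.~Okoroafor, R.~Kleinberg, and M.~P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

\bibitem[Oko26]{Oko26} P.~Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.

\bibitem[OKS24]{OKS24} P.~Okoroafor, R.~Kleinberg, and W.~Sun. Faster recalibration of an online predictor via approachability. In \emph{AISTATS}, 2024.

\bibitem[Sch89]{Sch89} M.~J. Schervish. A general method for comparing probability assessors. \emph{Annals of Statistics}, 17(4), 1989.

\bibitem[VTS05]{VTS05} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.

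\bibitem[Wai19]{Wai19} M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
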